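# A Short Proof of the Sample Complexity Bounds for Community Detection and Matrix Completion with Two-Sided Graph Side-Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Tan, and Suh bounded the number of ratings needed to recover communities of users, communities of movies, and a set of atypical movies when similarity graphs on the users and on the movies are also observed. We give a short, self-contained proof of their achievability theorem and their strong converse, with the same constants and over the same range of parameters. For achievability, a variance inequality separates errors on users from errors on movies, so that the union bound factorizes and small and large error patterns need no separate treatment. For the converse, one counting lemma bounds the success probability of an arbitrary estimator, and all three terms of the bound follow from it.

**Key words.** Community detection, matrix completion, stochastic block model, Hellinger distance, strong converse.

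**AMS subject classifications.** 68R10, 68P30, 68Q87.

## 1. Introduction

A recommender system sees only a small fraction of the possible ratings, but it often knows which users are friends and which items resemble one another. It is natural to ask how many ratings such side-information can replace. Ahn et al. [4] answered this question for binary ratings and one graph on the users. Zhang, Tan, and Suh [12, 13] added a second graph on the items.

In their model, \(n\) users are split evenly into men and women, and \(m\) movies are split evenly into action and romance movies. Men tend to like action movies and women tend to like romance movies, except that these preferences are reversed on an unknown set of atypical movies. The ratings are noisy, with a noise level that depends on the genre. The learner sees a random sample of the ratings and two graphs drawn from stochastic block models (SBMs), and must recover both partitions and the atypical movies. The main result of [12] consists of upper and lower bounds on the required sample probability. Each is a maximum of three terms, and the two differ by a factor of two in one constant.

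**Main Contributions.** We reprove both bounds in full. The theorems are due to [12], and our contribution is the proof.

The achievability proof in [12] expands the log-likelihood ratio, classifies the competing hypotheses by four error counts, and sums over four regions of these counts. The difficulty is that errors on users and errors on movies interact in the rating matrix. We remove this interaction with one inequality that holds for every competitor (Lemma 4.3). The union bound then becomes a product of four copies of one elementary sum.

The converse in [12] passes to the maximum likelihood (ML) estimator and, in four separate arguments, finds a competitor that is at least as likely as the truth. It uses two large-deviation lower bounds and a swapping lemma. We instead bound the success probability of any estimator by the overlap of two distributions (Lemma 5.1), and we bound the overlap by Jensen's inequality or by Cauchy–Schwarz (Lemma 5.2). No competitor has to be found, and the equal-size constraint costs only a polynomial factor.

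**Related Works.** The closest works are [12] and its revised version [13], where the two results appear as Theorems 2 and 3. Their method builds on [4] and on the analysis of the SBM by Abbe, Bandeira, and Hall [2]. An efficient algorithm for a related model is given in [11]. Sharp thresholds are known for the general SBM [3] and for SBMs with vertex data [5]. These do not cover the present model, in which each rating depends on unknown labels from two vertex sets of very different possible sizes.

Our tools are classical, and we prove each in the form needed. The Bhattacharyya union bound is also the starting point of [4, 12]. Lemma 4.1 says that squared Euclidean distance is of negative type, a notion going back to Schoenberg [8]. Lemma 4.2 is the cut-counting estimate familiar from the connectivity of random graphs and from [2].

In the converse, the restriction to a small set of vertices spanning few edges comes from [2] and is used in [4, 12]; see [1] for genie-aided arguments of this kind. The formula for the Bayes success probability as a sum of maximal likelihoods is standard, and Esposito [6] recently used it to obtain a strong converse for a Gaussian weighted SBM. Lemma 5.2(a) is Le Cam's inequality [10, Ch. 2]. Lemma 5.2(b) is a short form of the tilting argument of Shannon, Gallager, and Berlekamp [9], versions of which appear in [12, Appendix A] and [14].

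**Outline.** Section 2 describes the model and Section 3 states the results. Sections 4 and 5 prove achievability and the converse. Section 6 discusses what the proof leaves unresolved.

## 2. Problem statement

### 2.1. Notation

We write \([N]=\{1,\dots,N\}\), and logarithms are natural. Products of vectors are taken entrywise, and \(w_J\) is the restriction of \(w\) to the index set \(J\). For \(w\in\{\pm1\}^N\) with \(k\) entries equal to \(-1\), let
\[
\Delta(w)\triangleq k(N-k)/N .
\]
Thus \(N\Delta(w)\) counts the unordered pairs of positions at which \(w\) takes different values. We call \(w\) *balanced* if \(k=N/2\).

The squared Hellinger distance between two distributions on a finite set is
\[
H(P,Q)\triangleq 1-\sum_o\sqrt{P(o)Q(o)}=\tfrac12\big\|\sqrt P-\sqrt Q\big\|_2^2 .
\]

### 2.2. Model

We write the model of [12] in terms of signs. The numbers \(n\) and \(m\) are even, with \(m=\omega(\log n)\) and \(n=\omega(\log m)\). The parameter is a triple \(\xi=(x,y,s)\):

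- \(x_i=+1\) if user \(i\) is a man, and \(x_i=-1\) otherwise;
- \(y_j\in\{A,R\}\) is the genre of movie \(j\), where we identify \(A\) with \(+1\) and \(R\) with \(-1\);
- \(s_j=+1\) if men nominally like movie \(j\), and \(s_j=-1\) otherwise.

The nominal rating of user \(i\) for movie \(j\) is \(x_is_j\), and movie \(j\) is atypical exactly when \(s_j\ne y_j\).

The parameter space \(\Xi\) consists of the triples in which \(s\) is arbitrary, while each of \(x\) and \(y\) is balanced and has a strict majority of \(+1\)'s in its first half. In particular,
\[
x'\neq -x\quad\text{and}\quad y'\ne -y\qquad\text{for all }(x,y,s),(x',y',s')\in\Xi. \tag{2.1}
\]
A rating of a movie of genre \(g\) differs from its nominal value with probability \(\theta_g\in(0,\frac12)\).

### 2.3. Observations

Let \(W_{\sigma,g}\) be the distribution that gives mass \(p(1-\theta_g)\) to the sign \(\sigma\), mass \(p\theta_g\) to \(-\sigma\), and mass \(1-p\) to the erasure symbol \(\perp\). Here \(p\) is the sample probability. The learner observes the following, with all entries and edges independent.

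1. The matrix \(V^\Omega\), whose \((i,j)\) entry has law \(W_{x_is_j,\,y_j}\).
2. The graph \(G_1\) on \([n]\), in which \(\{i,i'\}\) is an edge with probability \(\alpha_1=a_1\frac{\log n}{n}\) if \(x_i=x_{i'}\), and \(\beta_1=b_1\frac{\log n}{n}\) otherwise.
3. The graph \(G_2\) on \([m]\), in which \(\{j,j'\}\) is an edge with probability \(\alpha_2=a_2\frac{\log m}{m}\) if \(y_j=y_{j'}\), and \(\beta_2=b_2\frac{\log m}{m}\) otherwise.

The two graphs are SBMs [7], and \(a_1,b_1,a_2,b_2\) are positive constants. For \(t=1,2\), put \(I_t\triangleq(\sqrt{a_t}-\sqrt{b_t})^2\) and \(\eta_t\triangleq H(\mathrm{Bern}(\alpha_t),\mathrm{Bern}(\beta_t))\). Since \(2\eta_t=(\sqrt{\alpha_t}-\sqrt{\beta_t})^2+(\sqrt{1-\alpha_t}-\sqrt{1-\beta_t})^2\),
\[
0\le n\eta_1-\tfrac12I_1\log n=o(1),\qquad 0\le m\eta_2-\tfrac12I_2\log m=o(1). \tag{2.2}
\]

### 2.4. Objective

Let \(\mathbb P_\xi\) be the law of \((V^\Omega,G_1,G_2)\).

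**Definition 2.1 (Exact recovery).** The probability of error of an estimator \(\phi\) is
\[
P_{\rm err}(\phi)\triangleq\max_{\xi\in\Xi}\mathbb P_\xi\big(\phi(V^\Omega,G_1,G_2)\neq\xi\big).
\]
The estimator achieves exact recovery if \(P_{\rm err}(\phi)\to0\) as \(n\to\infty\).

## 3. Main results

For \(g,g'\in\{A,R\}\), let
\[
\tau_{gg'}\triangleq1-\sqrt{\theta_g\theta_{g'}}-\sqrt{(1-\theta_g)(1-\theta_{g'})},\qquad
\nu_{gg'}\triangleq1-\sqrt{\theta_g(1-\theta_{g'})}-\sqrt{\theta_{g'}(1-\theta_g)},
\]
and let \(\nu_{\min}\triangleq\min\{\nu_{AA},\nu_{RR}\}\). The two theorems are numbered as in [12].

**Theorem 3.1.** *Fix \(\epsilon>0\). The ML estimator satisfies \(P_{\rm err}(\phi_{\rm ML})\to0\) in each of the following regimes.*

*(a) \(\theta_A\ne\theta_R\) and*
\[
p\ge\max\left\{\frac{(2(1+\epsilon)-I_1)\log n}{(\nu_{AA}+\nu_{RR})m},\ \frac{(1+\epsilon)\log m}{\nu_{\min}\,n},\ \frac{(2(1+\epsilon)-I_2)\log m}{2\tau_{AR}\,n}\right\}. \tag{3.1}
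\]

*(b) \(\theta_A=\theta_R\), \(I_2\ge2(1+\epsilon)\), and \(p\) is at least the maximum of the first two terms in (3.1).*

**Remark 3.2.** Define
\[
\lambda_1\triangleq\frac{I_1}2+\frac{pm(\nu_{AA}+\nu_{RR})}{2\log n},\qquad
\lambda_2\triangleq\frac{pn\,\nu_{\min}}{\log m},\qquad
\lambda_3\triangleq\frac{I_2}2+\frac{pn\,\tau_{AR}}{\log m}.
\]
These measure the information about one entry of \(x\), \(s\), and \(y\), respectively. Since \(\tau_{AR}=0\) when \(\theta_A=\theta_R\), the hypothesis in both regimes is \(\min\{\lambda_1,\lambda_2,\lambda_3\}\ge1+\epsilon\).

**Theorem 3.3.** *Fix \(\epsilon>0\). Every estimator satisfies \(P_{\rm err}(\phi)\to1\) in each of the following regimes.*

*(a) \(\theta_A\ne\theta_R\) and*
\[
p<\max\left\{\frac{(2(1-\epsilon)-I_1)\log n}{(\nu_{AA}+\nu_{RR})m},\ \frac{(1-\epsilon)\log m}{\nu_{\min}\,n},\ \frac{((1-\epsilon)-I_2)\log m}{2\tau_{AR}\,n}\right\}. \tag{3.2}
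\]

*(b) \(\theta_A=\theta_R\), and either \(I_2<2(1-\epsilon)\) or \(p\) is below the maximum of the first two terms in (3.2).*

**Remark 3.4.** Put \(\kappa=1\) if \(\theta_A=\theta_R\), and \(\kappa=2\) otherwise. The hypothesis in both regimes is then \(\min\{\lambda_1,\lambda_2,\kappa\lambda_3\}<1-\epsilon\).

## 4. Proof of Achievability

### 4.1. Maximum likelihood estimator

The estimator \(\phi_{\rm ML}\) returns any element of \(\Xi\) that maximizes the likelihood. Fix the true parameter \(\xi=(x,y,s)\). For a competitor \(\xi'=(x',y',s')\), let
\[
D(\xi,\xi')\triangleq\sum_e H(\mathbb P_{\xi,e},\mathbb P_{\xi',e}),
\]
where \(e\) ranges over the matrix entries and the vertex pairs of both graphs, and \(\mathbb P_{\xi,e}\) is the corresponding marginal law. By independence,
\[
\mathbb P_\xi(\phi_{\rm ML}=\xi')\le\sum_o\sqrt{\mathbb P_\xi(o)\mathbb P_{\xi'}(o)}
=\prod_e\big(1-H(\mathbb P_{\xi,e},\mathbb P_{\xi',e})\big)\le e^{-D(\xi,\xi')}. \tag{4.1}
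\]
The first step holds because \(\phi_{\rm ML}(o)=\xi'\) implies \(\mathbb P_{\xi}(o)\le\mathbb P_{\xi'}(o)\).

### 4.2. Preliminaries

By definition, \(H(W_{\sigma,g},W_{\sigma',g'})\) equals \(p\tau_{gg'}\) if \(\sigma=\sigma'\), and \(p\nu_{gg'}\) otherwise. Since \(\theta_g,\theta_{g'}<\frac12\),
\[
\nu_{gg'}-\tau_{gg'}=\big(\sqrt{1-\theta_g}-\sqrt{\theta_g}\big)\big(\sqrt{1-\theta_{g'}}-\sqrt{\theta_{g'}}\big)=\sqrt{\nu_{gg}\nu_{g'g'}}.
\]
The costs of a wrong genre and of a wrong sign therefore add:
\[
H(W_{\sigma,g},W_{\sigma',g'})=p\,\tau_{AR}\,\mathbf 1\{g\ne g'\}+p\sqrt{\nu_{gg}\nu_{g'g'}}\;\mathbf 1\{\sigma\neq\sigma'\}. \tag{4.2}
\]

**Lemma 4.1.** *For distributions \(P_1,\dots,P_k\) and \(Q_1,\dots,Q_\ell\) on a finite set,*
\[
\sum_{i,j}H(P_i,Q_j)\ \ge\ \frac \ell k\sum_{i<i'}H(P_i,P_{i'})+\frac k\ell\sum_{j<j'}H(Q_j,Q_{j'}).
\]

*Proof.* Let \(u_i=\sqrt{P_i}\) and \(v_j=\sqrt{Q_j}\), with averages \(\bar u\) and \(\bar v\). Then
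\[
\sum_{i,j}\|u_i-v_j\|^2=\ell\sum_i\|u_i-\bar u\|^2+k\sum_j\|v_j-\bar v\|^2+k\ell\|\bar u-\bar v\|^2 .
\]
Drop the last term, and use \(\sum_i\|u_i-\bar u\|^2=\frac1k\sum_{i<i'}\|u_i-u_{i'}\|^2\) and its analogue for the \(v_j\). ∎

**Lemma 4.2.** *For fixed \(\epsilon>0\), the sum \(Z_N\triangleq\sum_{w\in\{\pm1\}^N}N^{-(1+\epsilon)\Delta(w)}\) tends to \(2\) as \(N\to\infty\).*

*Proof.* The two constant vectors contribute \(2\). Since \(\binom Nk\le(eN/k)^k\), the others contribute at most \(2\sum_{1\le k\le N/2}f(k)^k\), where
\[
f(k)=\frac{eN}k\,N^{-(1+\epsilon)(1-k/N)}.
\]
The function \(\log f\) is convex, so the maximum of \(f\) on \([1,N/2]\) is attained at an endpoint. Both \(f(1)=eN^{-\epsilon+(1+\epsilon)/N}\) and \(f(N/2)=2eN^{-(1+\epsilon)/2}\) tend to zero. Summing a geometric series finishes the proof. ∎

### 4.3. Analysis

Let \(J_g\triangleq\{j:y_j=g\}\) be the set of movies whose true genre is \(g\). The main step is a lower bound on \(D\) with no cross terms.

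**Lemma 4.3.** *For every \(\xi'\in\Xi\),*
\[
D(\xi,\xi')\ge\lambda_1\Delta(xx')\log n+\lambda_3\Delta(yy')\log m+\lambda_2\sum_{g\in\{A,R\}}\Delta\big((ss')_{J_g}\big)\log m .
\]

*Proof.* A pair of users changes between "same community" and "different communities" exactly when \(xx'\) takes different values on it. By (2.2), the graph \(G_1\) thus contributes \(n\Delta(xx')\eta_1\ge\frac12I_1\Delta(xx')\log n\) to \(D\). Likewise, \(G_2\) contributes at least \(\frac12I_2\Delta(yy')\log m\).

Now fix a genre \(g\). We have \(x_is_j=x'_is'_j\) if and only if \(x_ix'_i=s_js'_j\). Hence, by (4.2), the entry \((i,j)\) with \(j\in J_g\) contributes
\[
H\big(W_{x_is_j,\,g},W_{x'_is'_j,\,y'_j}\big)=H(P_i,Q_j),\qquad\text{where }P_i\triangleq W_{x_ix'_i,\,g},\quad Q_j\triangleq W_{s_js'_j,\,y'_j}.
\]
Here \(P_i\) depends only on the user and \(Q_j\) only on the movie. Apply Lemma 4.1 with \(k=n\) and \(\ell=m/2\), and then (4.2) to the pairs on its right-hand side. This gives
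\[
\sum_{i\in[n],\,j\in J_g}H(P_i,Q_j)\ge\frac{pm\,\nu_{gg}}2\,\Delta(xx')+pn\,\tau_{AR}\,\Delta(y'_{J_g})+pn\,\nu_{\min}\,\Delta\big((ss')_{J_g}\big).
\]
Since \(y\) and \(y'\) are balanced, exactly half of their disagreements lie in \(J_g\), so \(\Delta(y'_{J_g})=\frac12\Delta(yy')\). Adding the contributions of the two genres and the two graphs proves the lemma. ∎

*Proof of Theorem 3.1.* A competitor \(\xi'\) is determined by the quadruple
\[
(w_1,w_2,w_3,w_4)=\big(xx',\ yy',\ (ss')_{J_A},\ (ss')_{J_R}\big),
\]
whose components have lengths \((N_1,N_2,N_3,N_4)=(n,m,m/2,m/2)\). By Remark 3.2 and Lemma 4.3,
\[
e^{-D(\xi,\xi')}\le\prod_{t=1}^4N_t^{-(1+\epsilon)\Delta(w_t)} .
\]
The right-hand side sums to \(Z_nZ_mZ_{m/2}^2\) over all quadruples of sign vectors. The 16 quadruples of constant vectors contribute \(1\) each, so all other quadruples together contribute \(Z_nZ_mZ_{m/2}^2-16\).

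By (2.1), only three competitors \(\xi'\ne\xi\) have four constant vectors. They satisfy \(x'=x\) and \(y'=y\), and reverse \(s\) on one or both genres. Each has \(D(\xi,\xi')\ge\frac{nm}2p\nu_{\min}\ge\frac m2\log m\). Summing (4.1) over \(\xi'\neq\xi\) gives a bound that does not depend on \(\xi\):
\[
P_{\rm err}(\phi_{\rm ML})\le Z_nZ_mZ_{m/2}^2-16+3m^{-m/2}.
\]
This tends to zero by Lemma 4.2. ∎

## 5. Proof of Converse

We fix all labels except those in a small set, and show that even these cannot be recovered. Two lemmas do the work. Both concern the *overlap* of two distributions \(P_+\) and \(P_-\) on a finite set,
\[
\delta\triangleq\sum_o\min\{P_+(o),P_-(o)\}=2-\sum_o\max\{P_+(o),P_-(o)\}.
\]

**Lemma 5.1.** *Let \(|S|=2r\) and \(q\in(0,1]\), and let \(z\) be uniform over the balanced vectors in \(\{\pm1\}^S\). Suppose that, given \(z\), a finite-valued observation consists of the following independent parts:*

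1. *for each \(i\in S\), a variable \(O_i\) with law \(P_{z_i}\);*
2. *a graph on \(S\) with independent edges, in which \(\{i,i'\}\) is present with probability \(\pi(z_i,z_{i'})\le q\);*
3. *a remainder whose law does not depend on \(z\).*

*Then every estimator recovers \(z\) with probability at most \((2r+1)e^{-r\delta/2}+4rq\).*

*Proof.* Generate the graph in two steps. First draw a graph \(K\) on \(S\) with independent edges of probability \(q\), independently of \(z\) and of the other parts. Then keep each edge \(\{i,i'\}\) of \(K\) with probability \(\pi(z_i,z_{i'})/q\). Let \(T\) be the set of non-isolated vertices of \(K\). Since \(\mathbb E|T|\le4r^2q\), Markov's inequality gives \(\mathbb P(|T|>r)\le4rq\).

Condition on any \(K\) with \(|T|\le r\). The vector \(z\) is still uniform, and the graph now depends on \(z\) only through \(z_T\). The likelihood therefore has the form
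\[
\mathbb P(o\mid z,K)=F_{z_T}(o')\prod_{i\in S\setminus T}P_{z_i}(o_i),
\]
where \(o'\) collects everything except \((o_i)_{i\in S\setminus T}\), and each \(F_{z_T}\) is a probability distribution. Bounding \(\max_{z_T}F_{z_T}\) by \(\sum_{z_T}F_{z_T}\), we see that the conditional success probability of any estimator is at most
\[
\binom{2r}r^{-1}\sum_o\max_z\mathbb P(o\mid z,K)\le\binom{2r}r^{-1}2^{|T|}(2-\delta)^{2r-|T|}\le(2r+1)\Big(1-\frac\delta2\Big)^{r}.
\]
The last step uses \(\binom{2r}r\ge4^r/(2r+1)\) and \(|T|\le r\). The lemma follows from \(1-\delta/2\le e^{-\delta/2}\). ∎

Call the pair \((P_+,P_-)\) *symmetric* if some permutation of the sample space exchanges the two distributions.

**Lemma 5.2.** *Let \(P_\pm=\bigotimes_eP_{\pm,e}\) be finite products in which \(P_{+,e}\) and \(P_{-,e}\) have the same finite support. Put \(h_e=H(P_{+,e},P_{-,e})\) and \(B=\sum_eh_e/(1-h_e)\). Then:*

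*(a) \(\delta\ge\frac12e^{-2B}\);*

*(b) if the pair is symmetric, \(\delta\ge e^{-B-\sqrt{2B}}\).*

*Proof.* See Appendix A. ∎

We now prove Theorem 3.3. By Remark 3.4 we may assume \(\epsilon<1\). Let \(\xi^*=(x^*,y^*,s^*)\), where \(x^*\) and \(y^*\) equal \(+1\) on their first halves and \(-1\) on their second halves, and \(s^*\equiv+1\).

In each case below we choose \(N\in\{n,m\}\) and put \(r=\lceil N^{1-\epsilon/2}\rceil\). We then overwrite one of \(x^*,y^*,s^*\), on a set \(S\) of size \(2r\), by a uniform balanced vector \(z\). For large \(n\) we have \(r<N/4\), which keeps the resulting parameter in \(\Xi\). The observation will have the form required by Lemma 5.1, with \(q=O(\log N/N)\). The factors of \(P_\pm\) will be the laws of single edges and single ratings, so their supports agree. We will check that
\[
\max_eh_e=o(1),\qquad\sum_eh_e\le\lambda\log N+o(1), \tag{5.1}
\]
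where *either \(\lambda<1-\epsilon\) and the pair is symmetric, or \(2\lambda<1-\epsilon\).*

This suffices. Indeed, (5.1) gives \(B\le(\lambda+o(1))\log N\), so \(\delta\ge N^{-1+\epsilon-o(1)}\) by Lemma 5.2. The maximum error probability is at least the average over \(z\), so Lemma 5.1 yields, for every \(\phi\),
\[
1-P_{\rm err}(\phi)\le(2r+1)\exp\big(-N^{\epsilon/2-o(1)}\big)+O\big(N^{-\epsilon/2}\log N\big)\longrightarrow0. \tag{5.2}
\]

### 5.1. Case 1: \(\lambda_2<1-\epsilon\) (atypical movies)

Take \(N=m\). Let \(S\) consist of \(2r\) movies of a genre \(g\) with \(\nu_{gg}=\nu_{\min}\), and set \(s_S=z\). Let \(O_j\) be column \(j\) of \(V^\Omega\). The graph in Lemma 5.1 is empty, and all other observations form the remainder.

Negating the observed ratings exchanges \(P_+\) and \(P_-\). Each of the \(n\) factors has \(h_e=p\nu_{\min}=\lambda_2(\log m)/n=o(1)\). Thus (5.1) holds with \(\lambda=\lambda_2\).

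### 5.2. Case 2: \(\lambda_1<1-\epsilon\) (communities of users)

Take \(N=n\). Let \(S\) consist of \(r\) users from each half of \([n]\), and set \(x_S=z\). Let \(O_i\) consist of row \(i\) of \(V^\Omega\) and the edge indicators between \(i\) and \([n]\setminus S\). The graph in Lemma 5.1 is the restriction of \(G_1\) to \(S\), and all other observations form the remainder.

There are equally many men and women outside \(S\), so we can match them in pairs. Swapping the two edge indicators in each pair and negating the observed ratings exchanges \(P_+\) and \(P_-\). By (2.2),
\[
\sum_eh_e=(n-2r)\eta_1+\tfrac m2\,p(\nu_{AA}+\nu_{RR})\le\lambda_1\log n+o(1).
\]
Each \(h_e\) is either \(\eta_1=o(1)\) or \(p\nu_{gg}\le2(\log n)/m=o(1)\). Thus (5.1) holds with \(\lambda=\lambda_1\).

### 5.3. Case 3: \(\kappa\lambda_3<1-\epsilon\) (communities of movies)

Take \(N=m\). Let \(S\) consist of \(r\) movies from each half of \([m]\), and set \(y_S=z\). Let \(O_j\) consist of column \(j\) of \(V^\Omega\) and the edge indicators between \(j\) and \([m]\setminus S\). The graph in Lemma 5.1 is the restriction of \(G_2\) to \(S\), and all other observations form the remainder. By (2.2),
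\[
\sum_eh_e=(m-2r)\eta_2+np\,\tau_{AR}\le\lambda_3\log m+o(1).
\]
Each \(h_e\) is either \(\eta_2=o(1)\) or \(p\tau_{AR}\le(\log m)/n=o(1)\). Thus (5.1) holds with \(\lambda=\lambda_3\).

If \(\theta_A\neq\theta_R\), then \(2\lambda_3<1-\epsilon\) and no symmetry is needed. If \(\theta_A=\theta_R\), the column has the same law under \(P_+\) and \(P_-\). Swapping edge indicators as in Case 2, with the ratings left unchanged, then shows that the pair is symmetric.

By Remark 3.4, one of the three cases holds for each large \(n\). All the estimates are uniform in \(p\), so the case may vary with \(n\). Hence (5.2) proves Theorem 3.3. ∎

## 6. Conclusion and future directions

Both bounds of [12] follow from elementary properties of the Hellinger distance. No estimate above depends on \(\theta_A\) or \(\theta_R\) except through \(\lambda_1,\lambda_2,\lambda_3\), and \(\kappa\). The theorems therefore remain valid when these two parameters vary with \(n\) inside \((0,\frac12)\). The achievability proof also needs no relation between \(n\) and \(m\), provided both tend to infinity.

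We mention two further questions.

1. We have not closed the gap between the bounds when \(\theta_A\ne\theta_R\). In our proof the factor of two enters only through Lemma 5.2(a). By analogy with [3], we expect the sharp threshold to involve a Chernoff–Hellinger divergence in place of \(\lambda_3\), but we do not prove this.
2. Lemma 4.3 uses the product form \(x_is_j\) of the nominal ratings. It would be useful to have a similar decoupling for more communities and larger rating alphabets, as in [11].

## Appendix A. Proof of Lemma 5.2

Let \(\rho=\sum_o\sqrt{P_+(o)P_-(o)}=\prod_e(1-h_e)\). Since \(\frac1{1-h}=1+\frac h{1-h}\le\exp\big(\frac h{1-h}\big)\), we have \(\rho\ge e^{-B}\).

(a) By Cauchy–Schwarz, \(\rho^2\le\sum_o\min\{P_+,P_-\}\cdot\sum_o\max\{P_+,P_-\}\le2\delta\).

(b) On the common support, define the product distribution \(\mu=\sqrt{P_+P_-}/\rho\). Put \(L_e=\frac12\log(P_{+,e}/P_{-,e})\) and \(L=\sum_eL_e\). The symmetry preserves \(\mu\) and negates \(L\), so \(\mathbb E_\mu L=0\). Under \(\mu\) the \(L_e\) are independent, and \(\mathbb E_\mu\exp(\pm L_e)=1/(1-h_e)\). Using \(t^2\le \exp(t)+\exp(-t)-2\), we get
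\[
\mathbb E_\mu L^2=\sum_e\operatorname{Var}_\mu(L_e)\le\sum_e\mathbb E_\mu L_e^2\le\sum_e\Big(\frac2{1-h_e}-2\Big)=2B .
\]
Finally, \(\min\{P_+,P_-\}=\sqrt{P_+P_-}\,\exp(-|L|)\). Jensen's inequality therefore gives
\[
\delta=\rho\,\mathbb E_\mu\exp(-|L|)\ge\rho\exp(-\mathbb E_\mu|L|)\ge\exp\big(-B-\sqrt{2B}\big).\qquad∎
\]
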